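\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Value of Peer-to-Peer Communication in\\ Single-Area Secondary Frequency Control with Drifting Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulation resources whose costs change must be re-dispatched, and uncoordinated re-dispatch disturbs the frequency. We study this trade-off over all causal controllers, including nonlinear ones that signal through the grid. The model has one control area, quadratic costs, and no actuator lags or limits. The load and the private linear cost coefficients are independent Gaussian random walks, and messages travel one hop per slot. Let the frequency variance be at most $\rho$ times its minimum, let $\eta$ be the ratio of the total drift variance of the resources to that of the load, and put $K=\log(1+\eta)/\log\rho$. Suppose that the $n$ resources are comparable, that none fluctuates much more than the load, and that $K\ge2$. We prove that the least excess dispatch cost is within constant factors of $\sum_{0\le r\le K}(N(r)-1)$, where $N(r)$ is the number of radius-$r$ balls needed to cover the communication graph. This holds if the graph is connected or has components of bounded size. The cost is thus $\Theta(nK)$ without links, $O(n\log K)$ on every connected graph, and $\Theta(n)$ on a square grid even at $\rho=1$. For identical resources without links, we also characterize the exact limit as $n\to\infty$ at fixed $\eta$ and $\rho>1$, and show that linear controllers with shared randomness approach it.
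\end{abstract}

\section{Introduction}

Frequency regulation is passing from a few large generators to many batteries, flexible loads and small plants. What such a device would like to produce changes with the weather and with its owner's needs, and only the device observes the change. Communication links among the devices could help them coordinate. To judge whether these links are needed, one has to know how well the best controller can do with them and without them.

\subsection{Scope of the Work}

Wu, Kar and Hug \cite{wkh} asked whether communication among resources can provably improve secondary frequency control. In their scheme each resource responds to the broadcast frequency and to the marginal costs of its neighbors. They bound its distance from economic dispatch and compare it with automatic generation control by simulation. Comparing two schemes leaves open whether a better controller could do as well with no links.

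When costs are fixed, it can. If the aggregate slope of the supply curves is known, all resources can compute the same price from the broadcast and supply the matching output (compare \cite{gather}). We therefore keep the single area, the time slots and the quadratic costs of \cite{wkh}, and drop its assumption that the linear cost coefficients are fixed and identical.

A resource whose cost has changed now has three options. It can wait, which wastes money. It can move alone, which disturbs the frequency. Or it can have others move the opposite way. The third option needs communication, either over links or through the frequency itself. The frequency is a shared channel whose noise is the load fluctuation and whose power budget is the frequency standard. A lower bound must allow for every code that the resources might use on it.

\subsection{Related Work}

Much is known about particular controllers. Zhao \emph{et al.} analyze decentralized and averaging-based integral control in \cite{zhao}. Weitenberg \emph{et al.} quantify the trade-offs of leaky integrators in \cite{leaky}. Zhang and Modiano relate cost, convergence time and communication for integral control in \cite{zm}. Poolla \emph{et al.} compare $\mathcal H_2$ norms of several architectures in \cite{poolla}, and Bamieh \emph{et al.} derive dimension-dependent limits of local linear feedback in \cite{bamieh}. Frequency as a carrier of prices goes back to Schweppe \emph{et al.} \cite{schweppe} and is developed by Liu and Dvorkin in \cite{liu}. In contrast, our lower bounds assume nothing about the form of the controller.

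Our problem also belongs to decentralized stochastic control with signaling, where linear controllers can be suboptimal \cite{wits}. The closest results we know concern two controllers. Grover and Sahai treat a two-stage problem with implicit and explicit channels in \cite{grover}. Park and Sahai solve a scalar infinite-horizon problem within a constant factor in \cite{park}. Chen and G\"und\"uz study the plant as a channel in \cite{chen}. Here there are $n$ controllers with private states on a graph, and the constants do not depend on $n$.

Several tools are borrowed. The link between variance amplification and capacity is classical \cite{elia}. Our geometric release schedule adapts the Schalkwijk--Kailath scheme \cite{sk} to the computation of a sum over a shared channel \cite{nazer}. Cluster hierarchies are standard in distributed computing \cite{ap}. Lemma~\ref{lem:info} integrates over an erasure probability, as in the area theorem of coding theory \cite{exit}, and uses Horvitz--Thompson weights \cite{ht}. Appendix~\ref{app:clt} uses the Stein--Tikhomirov method \cite{tikh}.

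\subsection{Our Contributions}

The question of this paper is: \emph{for a given frequency standard and communication graph, how close can any controller stay to economic dispatch?} For the Gaussian single-area model of Section~\ref{sec:model}, we obtain the following.

\begin{itemize}
\item \emph{Optimal Trade-off:} For comparable resources, none of which dominates the load, and for $K\ge2$, Theorem~\ref{thm:main} gives the least excess cost up to constant factors. It covers connected graphs and graphs with bounded components.
\item \emph{Necessity of Communication:} Under the same assumptions and at a fixed load variance, a fleet without links can keep its excess cost per resource bounded only if the frequency variance grows as a power of $n$. A square grid of links keeps it bounded at the minimum frequency variance.
\item \emph{Exact Large-fleet Limit:} For identical resources without links, at fixed $\eta$ and $\rho>1$, Theorem~\ref{thm:limit} shows that nonlinear control gains nothing per resource as $n\to\infty$. It also evaluates the limit for small $\eta$ and, up to an additive constant, for large $\eta$.
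\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:design} the control scheme. Section~\ref{sec:analysis} proves the trade-off and Section~\ref{sec:limit} the large-fleet limit. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}

\subsection{Notations}
\begin{itemize}
\item $\Omega=\{1,\dots,n\}$, $n\ge2$: The regulation resources.
\item $G$: The undirected communication graph, with hop distance $d(i,j)\le\infty$.
\item $B(j,r)=\{i:d(i,j)\le r\}$: The ball of radius $r$ around $j$.
\item $N(r)$: The least number of balls of radius $r$ that cover $\Omega$.
\item $P_i(t)$, $P_L(t)$: The output of resource $i$ and the load deviation in slot $t$.
\item $x_C=\sum_{i\in C}x_i$: The total of a nodal quantity over a set $C$.
\item $\av{x}=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}\E x(t)$: The long-run mean.
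\end{itemize}
All signals vanish for $t\le0$. Logarithms are natural.

\subsection{State Space Model}

We use the sampled swing equation of \cite{wkh}, with inertia $H$, damping $D$ and slot length $\Delta T$. For the scaled frequency deviation $y=2H\Delta f/\Delta T$ and $\alpha=1-D\Delta T/(2H)$, it reads
\begin{equation}\label{swing}
y(t)=\alpha y(t-1)+e(t),\qquad e(t)=P_\Omega(t)-P_L(t).
\end{equation}
As in the cost analysis of \cite{wkh}, each resource sets its output directly. Its cost in slot $t$ is $(P_i(t)-\theta_i(t))^2/\gamma_i$. The preferred output $\theta_i(t)$ is private, and a change in it is a change in the linear cost coefficient.

\begin{assumption}\label{as:gauss}
The increments $w(t)=P_L(t)-P_L(t-1)$ and $\xi_i(t)=\theta_i(t)-\theta_i(t-1)$ are mutually independent centered Gaussians, with variances $\sigma^2$ and $v_i$.
\end{assumption}

\begin{assumption}\label{as:kappa}
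In suitable units of power and cost, $1\le\gamma_i\le\kappa$ and $1\le v_i\le\kappa$ for all $i$, and $\sigma^2\ge1/\kappa$.
\end{assumption}

Thus the resources are comparable, and no single one fluctuates much more than the load. Their total drift, measured by $\eta=v_\Omega/\sigma^2$, may be arbitrarily small or large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $\kappa$.

\subsection{Time Scales}

The frequency is broadcast at the end of each slot, and a message crosses one link per slot. Accordingly, a \emph{controller} chooses each $P_i(t)$ as an arbitrary measurable function of
\begin{equation}\label{info}
\{y(\tau):\tau<t\},\qquad \{\xi_j(\tau):\tau\le t-d(i,j)\},
\end{equation}
and a shared random seed independent of the increments. The graph and the constant parameters are known to all.

\noindent\emph{Remark:} This class allows unlimited memory and message length. An output that has passed through a deterministic turbine lag or ramp limit is still a function of (\ref{info}). Our lower bounds therefore apply to such resources too.

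\section{Control Scheme Design}\label{sec:design}

\subsection{Necessary Condition on the Frequency Variance}

Write (\ref{swing}) as
\begin{equation}\label{channel}
y(t)=z(t)-w(t),\qquad z(t)=\alpha y(t-1)+e(t-1)+P_\Omega(t)-P_\Omega(t-1).
\end{equation}
Since $z(t)$ is independent of $w(t)$, we have $\E y(t)^2=\sigma^2+\E z(t)^2\ge\sigma^2$. We therefore express the frequency standard as $\av{y^2}\le\rho\sigma^2$ with $\rho\ge1$.

\subsection{Economic Dispatch Objective}

Let $\lambda_i=(P_i-\theta_i)/\gamma_i$, which is half the marginal cost. Put $\lambda^*=\sum_i\gamma_i\lambda_i/\gamma_\Omega$ and $\delta_i=\lambda_i-\lambda^*$. The cheapest dispatch with the same total output has every $\lambda_i$ equal to $\lambda^*$. Hence the excess cost in slot $t$ is
\[
\ell(t)=\textstyle\sum_i\gamma_i\delta_i(t)^2 .
\]
We seek
\[
J^*(G,\rho)=\inf\{\av{\ell}:\ \av{y^2}\le\rho\sigma^2\},
\]
where the infimum is over all controllers. The answer involves the horizon
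\[
K=\frac{\log(1+\eta)}{\log\rho},
\]
with $K=\infty$ when $\rho=1$. To interpret it, note that (\ref{channel}) is a Gaussian channel of capacity $\frac12\log\rho$. Announcing one slot's total drift to the accuracy of the load noise takes $\frac12\log(1+\eta)$ nats, and hence $K$ slots.

\subsection{Cluster Consensus + Global Innovation Control Design}

In our scheme a cost change is first offset within a growing cluster of peers, and is later released to the whole system. A \emph{release schedule} is a lower triangular matrix $R$, where $R_{t\tau}$ is the fraction of the changes of slot $\tau$ released by slot $t$. For each $\tau\le t$ we also choose a partition of $\Omega$ into clusters. With $C=C(i,t,\tau)$ the cluster of $i$, resource $i$ sets $P_i=\theta_i+\gamma_i\lambda_i$, where
\begin{align}
\lambda_i(t)&=c(t)-\overbrace{\sum_{\tau\le t}(1-R_{t\tau})\,\xi_C(\tau)/\gamma_C}^{\text{cluster consensus}},\label{law}\\
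c(t)&=c(t-1)-\underbrace{\big(e(t-1)+\alpha y(t-1)+p(t)\big)/\gamma_\Omega}_{\text{global innovation}}.\label{price}
\end{align}
It remains to specify $p$, $R$ and the clusters.

\emph{Prediction.} Summing (\ref{law}) gives $P_\Omega(t)=\gamma_\Omega c(t)+\sum_\tau R_{t\tau}\xi_\Omega(\tau)$. Let $b_t$ be the vector with entries $b_t(\tau)=R_{t\tau}-R_{t-1,\tau}$, and let
\[
o(t)=\textstyle\sum_\tau b_t(\tau)\xi_\Omega(\tau)-w(t).
\]
Then (\ref{channel}) and (\ref{price}) give $y(t)=o(t)-p(t)$. Every resource can thus recover the past values of $o$, and we take $p(t)=\E[o(t)\mid o(1),\dots,o(t-1)]$. By Gaussian conditioning, $\E y(t)^2=\sigma^2\rho_t(R)$, where
\begin{equation}\label{rhot}
\rho_t(R)=1+\eta\, b_t^\top\Big(I+\eta\sum_{k<t}b_kb_k^\top\Big)^{-1}b_t .
\end{equation}

\emph{Periodic schedule.} Divide time into blocks of $L$ slots. The changes of one block are released during the next. In its $k$th slot the fraction $g_k$ is released, where $g_k$ is proportional to $\rho^{k/2}$ and $\sum_{k=1}^Lg_k=1$. We take $L$ to be the power of two in $[2K,4K)$. If $K=\infty$, we take $L=\infty$ and $R=0$.

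\emph{Clusters.} For each level $l\ge0$ with $2^l\le L$, run a breadth-first search from the centers of a smallest cover by balls of radius $2^l$. This partitions $\Omega$ into $N(2^l)$ trees of depth at most $2^l$, the level-$l$ clusters. Divide time into aligned epochs of $2^l$ slots. When an epoch ends, each tree adds up its members' changes over that epoch and returns the total to them. This takes at most $2^{l+1}$ slots, after which we call the epoch \emph{complete}.

For the pair $(t,\tau)$, use the highest level at which the epoch of $\tau$ is complete at time $t$. Use singletons if there is none. All slots of that epoch have the same level and the same $R_{t\tau}$, so (\ref{law}) needs only the totals. Each direction of a link carries at most one number per epoch and level, hence at most $\sum_l2^{-l}=2$ numbers per slot on average.

\section{Analytical Performance Evaluation}\label{sec:analysis}

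If $K\le1$, releasing every change at once gives $\rho_t=1+\eta\le\rho$ and $\ell=0$, so $J^*=0$. Our main result concerns tighter standards.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:gauss} and \ref{as:kappa} hold, and let $2\le K\le\infty$. Suppose that $G$ is connected, or that each of its components has at most $\kappa$ nodes. Then
\begin{equation}\label{main}
J^*(G,\rho)\asymp\sum_{0\le r\le K}\big(N(r)-1\big),
\end{equation}
where $r$ runs over integers. The linear scheme (\ref{law})--(\ref{price}) achieves the upper bound on every graph.
\end{theorem}

The next two subsections prove the upper bound, and the last two prove the lower bound.

\subsection{Frequency Quality}

If $K=\infty$, then $\rho_t=1$. Otherwise write
\begin{equation}\label{chi}
L\eta g_k^2=\chi(\rho-1)\rho^{k-1},\qquad
\chi=\frac{L\eta}{(\rho-1)\big(\sum_{k=0}^{L-1}\rho^{k/2}\big)^2}.
\end{equation}
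In the first block $\rho_t=1$. In the $k$th slot of a later block, (\ref{rhot}) gives
\[
\rho_t=\frac{1+L\eta\sum_{i\le k}g_i^2}{1+L\eta\sum_{i<k}g_i^2}
=\frac{1-\chi+\chi\rho^k}{1-\chi+\chi\rho^{k-1}},
\]
which is at most $\rho$ when $\chi\le1$. The sum in (\ref{chi}) is at least $L\rho^{(L-1)/4}$ by the inequality of arithmetic and geometric means. Also $\eta=\rho^K-1\le K(\rho-1)\rho^{K-1}$. Since $L\ge2K$, we get $\chi\le(K/L)\rho^{K-1-(L-1)/2}\le1$. The scheme therefore meets the standard in every slot.

\subsection{Cost Effectiveness}

The terms of (\ref{law}) for different $\tau$ are independent, and $0\le R_{t\tau}\le1$. A slot $\tau$ whose partition has $M$ clusters adds to $\E\ell(t)$ at most
\[
\sum_C\frac{v_C}{\gamma_C}-\frac{v_\Omega}{\gamma_\Omega}
=\sum_C\frac{v_C}{\gamma_C}\Big(1-\frac{\gamma_C}{\gamma_\Omega}\Big)\le\kappa(M-1).
\]
At most two slots use singletons. If $\tau$ uses level $l$ with $2^l<L$, its level-$(l+1)$ epoch is incomplete, so $t-\tau<6\cdot2^l$. Slots with $t-\tau\ge2L$ are fully released and add nothing. Hence
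\[
\E\ell(t)\le2\kappa(n-1)+6\kappa\sum_{2^l\le L}2^l\big(N(2^l)-1\big).
\]
Since $N$ is nonincreasing, $N(0)=n$ and $L\le4K$, this is the upper bound in (\ref{main}).

\subsection{Coordination Through the Frequency}

From now on fix any controller with $\av{y^2}\le\rho\sigma^2$ and $\av\ell<\infty$. We may assume $K<\infty$, since a controller that meets $\rho=1$ meets every weaker standard.

Consider the window of $r$ slots ending at $t\ge r$. Let $X_j\in\mathbb R^r$ list the increments $\xi_j$ in the window, and let $\Xi_j$ be their sum. Let $\zeta_j$ be any linear function of $X_j$ with unit variance. Over the links, $X_j$ can have reached only $B_j=B(j,r-1)$. Define
\[
U_j=\sum_{i\in B_j}\gamma_i\delta_i(t),\qquad
\beta_j(t)=\E\Big[\zeta_j\Big(\big(1-\gamma_{B_j}/\gamma_\Omega\big)\Xi_j+U_j\Big)\Big].
\]
If the change at $j$ is offset entirely inside $B_j$, then $\beta_j=0$. So $\beta_j$ measures how much of it has been passed to the rest of the system.

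\begin{lemma}\label{lem:info}
Let the balls $B_j$, $j\in\mathcal S$, be disjoint and have at most $m$ nodes each. Then
\[
\Big\langle\sum_{j\in\mathcal S}|\beta_j|\Big\rangle^2\lesssim\frac{nr}{K}\big(nr+m\av\ell\big).
\]
\end{lemma}

\noindent\emph{Proof:} Let $\mathcal F$ consist of the seed and all increments before the window. Let $X=(X_j)_{j\in\Omega}$, let $Y$ list the frequencies in the window, and let $W$ be the sum of $w$ over it. Given $\mathcal F$, $X$ and the earlier frequencies, $z(\tau)$ is determined and $w(\tau)$ is still $\mathcal N(0,\sigma^2)$. The chain rule and the Gaussian maximum entropy bound give
\begin{equation}\label{cap}
I(X;Y\mid\mathcal F)\le I_t:=\frac12\sum_{t-r<\tau\le t}\log\frac{\E y(\tau)^2}{\sigma^2}.
\end{equation}
By concavity, $\av{I_t}\le\frac r2\log\rho$.

For $S\subseteq\mathcal S$, let $X^S=(X_j)_{j\in S}$ and let $X^{-S}$ list the other $X_j$, $j\in\Omega$. Put each node of $\mathcal S$ in $S$ independently with probability $u$, and define $f(u)=\E_S\,I(X^S;Y\mid\mathcal F,X^{-S})$. Then $f(0)=0$ and $f\le I_t$. Differentiating this polynomial and using the chain rule,
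\begin{equation}\label{russo}
f'(u)=\sum_{j\in\mathcal S}\E_S\big[I(X_j;Y\mid\mathcal F,X^{-S})\ \big|\ j\in S\big].
\end{equation}

Fix $j$ and $u\le1/2$, and condition on $j\in S$. Consider an observer who knows $S$, $\mathcal F$, $Y$ and $X^{-S}$. By (\ref{info}), it knows $\lambda_i(t)$ for every $i$ outside $\bigcup_{k\in S}B_k$. Moreover $\gamma_\Omega\lambda^*(t)=e(t)+P_L(t)-\theta_\Omega(t)$ equals $W-\Xi_S$ plus a known quantity. So for these $i$ it knows $\delta_i(t)+(W-\Xi_S)/\gamma_\Omega$.

Give the nodes of $B_k$ the weight $\omega^k=0$ if $k\in S$, and $\omega^k=1/(1-u)$ if $k\in\mathcal S\setminus S$. Give all other nodes weight one. Denote the weight of $i$ by $\omega_i$, and put $\pi=\sum_i\omega_i\gamma_i/\gamma_\Omega\in[0,2]$. Since $\sum_i\gamma_i\delta_i=0$, the observer can compute
\[
V=\sum_i\omega_i\gamma_i\Big(\delta_i+\frac{W-\Xi_S}{\gamma_\Omega}\Big)
=\pi(W-\Xi_S)-U_j+\sum_{k\in\mathcal S\setminus\{j\}}(\omega^k-1)U_k .
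\]
The variables $\omega^k-1$, $k\ne j$, have mean zero and variance at most $2u$. They are independent of each other and of the system. Also $\E\pi=1-\gamma_{B_j}/\gamma_\Omega$. With $Q=r|\mathcal S|+\sum_{k\in\mathcal S}\E U_k^2$, it follows that
\[
\E[\zeta_jV]=-\beta_j,\qquad \E V^2\lesssim r\sigma^2+\E U_j^2+uQ .
\]

For a standard Gaussian $\zeta$, linear estimation and the maximum entropy bound give $I(\zeta;V)\ge(\E\zeta V)^2/(2\E V^2)$. Since $X_j$ is independent of $(S,\mathcal F,X^{-S})$, the $j$th term of (\ref{russo}) is at least $I(\zeta_j;V)$. By Cauchy--Schwarz and $\sigma^2\ge1/\kappa$,
\[
f'(u)\gtrsim\sum_{j\in\mathcal S}\frac{\beta_j^2}{r\sigma^2+\E U_j^2+uQ}
\gtrsim\frac{(\sum_j|\beta_j|)^2}{Q(\sigma^2+un)} .
\]
Integrate over $0\le u\le1/2$, and use $\log(1+n/(2\sigma^2))\gtrsim\log(1+\eta)$. This yields
\[
\Big(\sum_j|\beta_j|\Big)^2\lesssim\frac{nQI_t}{\log(1+\eta)} .
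\]
The balls are disjoint, so $Q\le nr+\kappa m\,\E\ell(t)$. Take square roots, average over $t$, and apply Cauchy--Schwarz once more. $\hfill\blacksquare$

\subsection{Optimality}

\emph{Step 1: $\av\ell\gtrsim n$.} Let $h_j=\E[z(t)\xi_j(t)]/v_j$. Among the outputs in slot $t$, only $P_j(t)$ can depend on $\xi_j(t)$. Thus $\E[\lambda_j(t)\xi_j(t)]=v_j(h_j-1)/\gamma_j$, and the other $\lambda_i(t)$ are uncorrelated with $\xi_j(t)$. Bessel's inequality gives
\[
\E\ell(t)\ge\sum_jv_j(1-h_j)^2\Big(\frac1{\gamma_j}-\frac1{\gamma_\Omega}\Big),\qquad
\sum_jv_jh_j^2\le\E z(t)^2 .
\]
Since $(1-h)^2\ge\frac14-\frac13h^2$, we get $\E\ell(t)\gtrsim v_\Omega/4-\E z(t)^2/3$. Now $K\ge2$ implies $\rho-1\le\eta/2$, that is, $\av{z^2}\le v_\Omega/2$. Hence $\av\ell\gtrsim n$.

\emph{Step 2: Small components.} Let $G$ be disconnected, with components of at most $\kappa$ nodes. Let $\mathcal S$ contain one node of each component, and take $\zeta_j=\Xi_j/\sqrt{rv_j}$. Then $|\mathcal S|\gtrsim n$ and $1-\gamma_{B_j}/\gamma_\Omega\gtrsim1$. The definition of $\beta_j$ gives
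\[
n\sqrt r\lesssim\sum_{j\in\mathcal S}|\beta_j|+\sqrt{n\,\E\ell(t)} .
\]
By Lemma~\ref{lem:info}, $nr\lesssim\av\ell+(r/K)(nr+\av\ell)$. So there is $\epsilon=\epsilon(\kappa)>0$ such that $\av\ell\gtrsim nr$ for all integers $1\le r\le\epsilon K$. Together with Step 1, this gives $\av\ell\gtrsim nK$, as required.

\emph{Step 3: Connected graphs.} Put $m=K^{1/6}$. Call a pair $(j,s)$ \emph{small} if $1\le s<\min(m,n)$ and $|B(j,2s)|\le m$. Define
\[
\Psi=\sum_{(j,s)\ \mathrm{small}}\frac1{|B(j,s)|}.
\]
For a small pair take $r=s+1$ and $\zeta_{js}=\xi_j(t-s)/\sqrt{v_j}$. Write $U_{js}$ and $\beta_{js}$ for the resulting quantities, and $B=B(j,s)$. Then $\E[\zeta_{js}U_{js}]=\beta_{js}-\sqrt{v_j}(1-\gamma_B/\gamma_\Omega)$. By Cauchy--Schwarz,
\[
\sum_i\gamma_i\big(\E[\delta_i\zeta_{js}]\big)^2\ge\frac{(\E[\zeta_{js}U_{js}])^2}{\gamma_B}
\ge\frac{v_j}{\gamma_B}-\frac{2v_j}{\gamma_\Omega}-2\sqrt{v_j}\,|\beta_{js}| .
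\]
The $\zeta_{js}$ are orthonormal, and there are at most $n^2$ small pairs. Bessel's inequality therefore gives $\Psi\lesssim\E\ell(t)+n+\sum|\beta_{js}|$.

For fixed $s$, the ball of a small pair meets those of at most $m-1$ other small pairs. Greedy coloring splits all small pairs into at most $m^2$ classes, each with a common $s$ and disjoint balls. By Lemma~\ref{lem:info}, each class contributes $\lesssim mK^{-1/2}(n+\av\ell)$ to $\av{\sum|\beta_{js}|}$. Since $m^3=K^{1/2}$, we obtain $\Psi\lesssim n+\av\ell$.

Lemma~\ref{lem:cover} in Appendix~\ref{app:cover} shows that the sum in (\ref{main}) is $\lesssim n+\Psi$. By Step 1 it is $\lesssim\av\ell$. This completes the proof of Theorem~\ref{thm:main}. $\hfill\blacksquare$

\section{Large-fleet Limit}\label{sec:limit}

For identical resources without links we can remove the constant factors. Let $\gamma_i=v_i=1$. With singleton clusters, (\ref{law}) gives $\E\ell(t)=(n-1)q_t(R)$, where
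\[
q_t(R)=\textstyle\sum_{\tau\le t}(1-R_{t\tau})^2 .
\]
Allow $R$ to be drawn from the seed, and define
\[
\Lambda(\eta,\rho)=\inf\{\av{q_t(R)}:\ \av{\rho_t(R)}\le\rho\}.
\]
This quantity does not involve $n$. The \emph{first-order lag} $R_{t\tau}=1-\varphi^{t-\tau+1}$, $0\le\varphi<1$, has
\begin{equation}\label{lag}
q_t\le\frac{\varphi^2}{1-\varphi^2},\qquad \rho_t\le1+\eta|b_t|^2\le1+\eta\,\frac{1-\varphi}{1+\varphi}.
\end{equation}
So $\Lambda$ is finite for $\rho>1$. Mixing schedules shows that it is convex in $\rho$, and hence continuous there.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{as:gauss} hold, with $\gamma_i=v_i=1$, $\sigma^2=n/\eta$ and no links.
\begin{enumerate}
\item[(a)] For fixed $\eta>0$ and $\rho>1$, $\lim_{n\to\infty}J^*/n=\Lambda(\eta,\rho)$.
\item[(b)] Fix $1<K<\infty$ and let $\rho=(1+\eta)^{1/K}$. As $\eta\to0$, $\Lambda\to(K-1)^2/(4K)$. First-order lags achieve this limit.
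\item[(c)] With the same $\rho$, as $\eta\to\infty$, every limit point of $\Lambda$ lies in $[\frac32K-\frac32,\ \frac32K+1]$. A periodic schedule achieves the upper bound.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof of (a):} We already have $J^*\le(n-1)\Lambda$. Let $\Lambda_0=\liminf J^*/n$, and choose feasible controllers with $\av\ell/n\to\Lambda_0$ along a subsequence. We show that for every $T$ there is a random $T\times T$ schedule with
\begin{equation}\label{finite}
\E q_t(R)\le\Lambda_0,\qquad \E\rho_t(R)\le\rho\qquad(1\le t\le T).
\end{equation}
Below, $o_P(1)$ denotes a term that tends to zero in probability as $n\to\infty$.

\emph{Step 1: A typical window.} Move the time origin to an independent uniform slot in a sufficiently long range. Then, for $0\le t\le T$,
\[
\E\ell(t)/n\le\Lambda_0+o(1),\qquad \E y(t)^2/\sigma^2\le\rho+o(1).
\]
Define $\mathcal F$, $X$ and $Y$ as in Lemma~\ref{lem:info} for the window $1,\dots,T$, and include the origin in $\mathcal F$. Let $c_0=(P_L(0)-\theta_\Omega(0))/n$. Put $\mu_j(t)=\lambda_j(t)-c_0$ for $t\ge1$, and $\mu_j(0)=0$. Since $n\lambda^*=e+P_L-\theta_\Omega$, we have $\E(\lambda^*(t)-c_0)^2=O(1/n)$. Hence
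\begin{equation}\label{mu}
\textstyle\frac1n\sum_j\E\mu_j(t)^2\le\Lambda_0+o(1).
\end{equation}

Let $\E_0$ denote integration over a standard Gaussian $X$ with $(\mathcal F,Y)$ frozen. Under $\E_0$, each $\mu_j$ is a causal function of $X_j$ alone. Write $\Delta\mu_j(t)=\mu_j(t)-\mu_j(t-1)$. By (\ref{channel}),
\[
z(t)/\sigma=\sqrt\eta\,F_t+d_t,\qquad F=n^{-1/2}\textstyle\sum_j(X_j+\Delta\mu_j)\in\mathbb R^T,
\]
where $d_t$ depends only on $\mathcal F$ and the earlier frequencies. Put
\[
\mathcal L_t=\exp\Big(-\sum_{k\le t}\frac{(z(k)-y(k))^2}{2\sigma^2}\Big),\qquad Z_t=\E_0\mathcal L_t\ge Z_T .
\]
By Bayes' rule, $\mathcal L_t/Z_t$ is the density of $X$ given $\mathcal F,y(1),\dots,y(t)$, relative to its prior. The density of $Y$ given $\mathcal F$ is $(2\pi\sigma^2)^{-T/2}Z_T$. Thus $\Pr(Z_T<\epsilon,\ |Y|\le M\sigma)\le\epsilon(2M)^T$. As $Y/\sigma$ is tight, so is $1/Z_T$.

\emph{Step 2: The schedule and its cost.} Let $\tilde\mu_j(t)$ be $\mu_j(t)$ clipped to $[-n^{1/3},n^{1/3}]$. Define
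\[
R_{t\tau}=1+\frac1n\sum_j\E_0[\tilde\mu_j(t)\xi_j(\tau)]\quad(\tau\le t),\qquad
\hat m_t=\frac1n\sum_j\tilde\mu_j(t)^2,\qquad m_t=\E_0\hat m_t .
\]
The inequalities of Jensen and Bessel give $q_t(R)\le m_t$. Under $\E_0$, the variance of $\hat m_t$ is at most $n^{-1/3}m_t$. Since $\mathcal L_T\le1$,
\[
\E[\hat m_t\mid\mathcal F,Y]\ge m_t-n^{-1/6}\sqrt{m_t}/Z_T .
\]
By (\ref{mu}), $m_t$ and hence $R$ are tight, and
\begin{equation}\label{qbound}
\E[\hat m_t\mid\mathcal F,Y]\ge q_t(R)-o_P(1).
\end{equation}

\emph{Step 3: Its frequency variance.} Let $\mathsf B$ have rows $b_t^\top$. Let $A=n^{-1/2}\sum_jX_j$, and let $A'$ be an independent standard Gaussian vector. Put $F'=F-\mathsf BA+\mathsf BA'$. Appendix~\ref{app:clt} proves that for each $\psi\in\mathbb R^T$ and $M$, uniformly on $\{\max_tm_t\le M\}$,
\begin{equation}\label{clt}
\E_0e^{\mathrm i\psi\cdot F}-\E_0e^{\mathrm i\psi\cdot F'}\to0 .
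\end{equation}

Fix $\vartheta\ge0$. As a function of $F$, the quantity $\mathcal L_{t-1}e^{-\vartheta z(t)^2/(2\sigma^2)}$ is a translate of the characteristic function of a fixed Gaussian measure. By (\ref{clt}) and dominated convergence, replacing $F$ by $F'$ changes its $\E_0$-mean by $o_P(1)$.

After the replacement, condition on $X$. Weighting by $\mathcal L_{t-1}$ makes $A'$ Gaussian with covariance $(I+\eta\sum_{k<t}b_kb_k^\top)^{-1}$. Then $z(t)/\sigma$ is Gaussian with variance $\rho_t(R)-1$. A Gaussian $x$ of variance $s$ and any mean has $\E e^{-\vartheta x^2/2}\le(1+\vartheta s)^{-1/2}$. Using the replacement for both $\vartheta>0$ and $\vartheta=0$, we get
\[
\E_0\big[\mathcal L_{t-1}e^{-\vartheta z(t)^2/(2\sigma^2)}\big]\le\frac{Z_{t-1}}{\sqrt{1+\vartheta(\rho_t(R)-1)}}+o_P(1).
\]
Divide by $Z_{t-1}$ and apply Jensen's inequality:
\begin{equation}\label{rbound}
\E\big[z(t)^2/\sigma^2\ \big|\ \mathcal F,y(1),\dots,y(t-1)\big]\ge\vartheta^{-1}\log\big(1+\vartheta(\rho_t(R)-1)\big)-o_P(1).
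\end{equation}
Pass to a subsequence along which $R$ converges in law. Apply Fatou's lemma to (\ref{qbound}) and (\ref{rbound}), and let $\vartheta\downarrow0$. This proves (\ref{finite}).

\emph{Step 4: Repetition.} Add a slot $T+1$ that releases everything. It has $q_{T+1}=0$ and $\rho_{T+1}\le1+\eta(q_T+1)$. Repeating this schedule with period $T+1$ shows that $\Lambda(\eta,\rho+\eta(\Lambda_0+1)/T)\le\Lambda_0$. Let $T\to\infty$ and use continuity. $\hfill\blacksquare$

\noindent\emph{Proof of (b):} Here $(\rho-1)/\eta\to1/K$. The upper bound follows from (\ref{lag}) with $\varphi\to(K-1)/(K+1)$.

Let $\Lambda_1$ be a limit point of $\Lambda$. The schedules in (\ref{finite}), now with $\Lambda_0=\Lambda$, are tight. Also $(\rho_t-1)/\eta\to|b_t|^2$ uniformly on bounded sets. So a limit in law satisfies $\E q_t\le\Lambda_1$ and $\E|b_t|^2\le1/K$. The triangle inequality gives $\sqrt{q_{t-1}+1}\le\sqrt{q_t}+|b_t|$, with $q_0=0$. Therefore
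\[
\E q_{t-1}+1\le\E q_t+2\sqrt{\Lambda_1/K}+1/K .
\]
Average over $t\le T$ and let $T\to\infty$. Then $1\le2\sqrt{\Lambda_1/K}+1/K$, which is the lower bound. $\hfill\blacksquare$

\noindent\emph{Proof of (c):} Use the periodic schedule with $L=\lfloor K\rfloor+1$. As $\eta\to\infty$, (\ref{chi}) gives $\chi\le L\rho^{K-L+1}/(\rho-1)\to0$, so the standard is met. Also $g_L\to1$. In the limit $q_t$ cycles through $L,\dots,2L-1$, with mean $(3L-1)/2\le\frac32K+1$.

For the lower bound, take a limit point $\Lambda_1$ and a limit in law of the schedules in (\ref{finite}). Let $\mathsf B'$ be the principal submatrix of $\mathsf B$ on $r$ consecutive slots. Revealing the increments before these slots can only reduce the prediction errors (\ref{rhot}). Hence, before the limit,
\[
\det(I+\eta\mathsf B'^\top\mathsf B')\le\textstyle\prod_t\rho_t(R),
\]
with the product over those slots. Each $\rho_t/\rho$ is tight, so the determinant divided by $\eta^{r/K}$ is tight. In the limit, $\mathsf B'$ thus has rank at most $r/K$ almost surely. The corresponding submatrix of $R$ has the same rank.

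Apply this with $r=K':=\lceil K\rceil-1$. It gives $R_{t\tau}=0$ whenever $t-\tau<K'$. Apply it next with $r=T$. It shows that at most $T/K$ rows of $R$ lie outside the span of the earlier rows. Mark these rows and row $K'$. If $t\ge K'$ and $t'\le t$ is the last marked row, then $R_{t\tau}=0$ for $\tau>t'-K'$. So $q_t\ge K'+t-t'$.

The rows from $K'$ to $T$ form at most $T/K+1$ runs, each starting at a marked row. By convexity, the mean of $t-t'$ over them is at least $(K-1)/2-o(1)$ as $T\to\infty$. Hence $\Lambda_1\ge K'+(K-1)/2\ge\frac32(K-1)$. $\hfill\blacksquare$

The two limits call for different behavior. When the load dominates, each resource should follow its own cost through a first-order lag. When cost drift dominates and $K$ is large, it is nearly optimal for all resources to re-dispatch together at regular intervals. A small, geometrically growing ramp announces the total of each move in advance.

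\section{Illustrative Examples}\label{sec:examples}

Under its assumptions, Theorem~\ref{thm:main} gives the following values.

\begin{center}
\begin{tabular}{lcc}
\hline
Communication graph & $J^*/n$ for $K\ge2$ & $J^*/n$ at $\rho=1$\\
\hline
No links & $\Theta(K)$ & $\infty$\\
Ring or path & $\Theta(\log\min(K,n))$ & $\Theta(\log n)$\\
Any connected graph & $O(\log\min(K,n))$ & $O(\log n)$\\
Square grid & $\Theta(1)$ & $\Theta(1)$\\
Complete graph & $\Theta(1)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{center}

For a ring or path, $N(r)=\lceil n/(2r+1)\rceil$. For any connected graph, Appendix~\ref{app:cover} shows that $2^l(N(2^l)-1)\le2n$. For a square grid, $N(r)-1\lesssim n/r^2$ when $r\ge1$.

Without links, a bounded cost per resource forces $K$ to be bounded. Then $\rho=(1+\eta)^{1/K}$ grows as a power of $n$ when $\sigma^2$ is fixed. On a square grid, with at most four links per resource, the cost at $\rho=1$ is already within a constant factor of that on the complete graph.

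The use made of the links also matters. Apply the Laplacian consensus step of \cite{wkh}, with gain $\epsilon$, to identical resources that do not otherwise react to $\theta_i$. Its slowest mode has stationary variance at least $1/(2\epsilon\nu)$, where $\nu$ is the smallest nonzero Laplacian eigenvalue. On a ring this is at least of order $n^2$ for every stable gain. The optimum at $\rho=1$ is of order $n\log n$.

\section{Future Work and Conclusions}\label{sec:end}

With drifting private costs, the frequency standard limits how fast resources can coordinate through the grid. Under the assumptions of Theorem~\ref{thm:main}, this limit enters through one horizon $K$, and the communication graph enters through its covering numbers up to that horizon. A linear scheme with sparse messages is optimal up to a constant factor.

We have not optimized the constants, and the one in Lemma~\ref{lem:cover} is large. Theorem~\ref{thm:main} does not cover $1<K<2$, disconnected graphs with large components, or a single resource that dominates the load. The upper bounds assume ideal actuators and noiseless links. Extensions to several areas, to capacity limits and to local frequency measurements remain open.

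\appendix

\subsection{From Covering Numbers to Ball Sizes}\label{app:cover}

\begin{lemma}\label{lem:cover}
If $G$ is connected and $2\le K<\infty$, then $\sum_{0\le r\le K}(N(r)-1)\lesssim n+\Psi$.
\end{lemma}

\noindent\emph{Proof:} Put $\epsilon_l=2^l(N(2^l)-1)/n$. The sum is at most $n+n\sum_{2^l\le K}\epsilon_l$.

Let $l\ge1$ and $\epsilon_l>0$. A maximal set of centers at mutual distances greater than $2^l$ has at least $N(2^l)\ge2$ members. The spheres of radii $0,\dots,2^{l-1}-1$ around them are disjoint, and they are nonempty because $G$ is connected. There are at least $\epsilon_ln/2$ such spheres, so $\epsilon_l\le2$. The terms with $\epsilon_l<l^{-2}$, or with $l$ below a large absolute constant $l_0$, therefore contribute $O(n)$. Fix any other $l$ with $2^l\le K$.

For $8^k\le2^{l-1}$, a \emph{$k$-shell} is the union of the spheres around one center with radii in $[i8^k,(i+1)8^k)$, for an integer $i$. Each $(k+1)$-shell is the parent of eight $k$-shells. Choose a sphere uniformly, and let $A_k$ be the number of nodes in its $k$-shell. Then $x_k=A_k/8^k$ satisfies $x_k\ge1$ and $\E x_k\le2/\epsilon_l\le2l^2$.

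The ratio $u_k=x_k/x_{k+1}$ has mean one given the parent. Hence
\[
\Delta_k:=\E[u_k-1-\log u_k]=\E\log x_{k+1}-\E\log x_k\ge0,\qquad \sum_k\Delta_k\le\log(2l^2).
\]
Since $u-1-\log u>1$ for $u<1/8$, we have $\Pr(A_k<A_{k+1}/64)\le\Delta_k$.

Let $l/40\le k\le l/20$. Call a $k$-shell \emph{good} if it is neither first nor last in its parent, and $A_{k+1}\le\min(64A_k,m)$. As $m\ge2^{l/6}$, Markov's inequality gives
\[
\Pr(A_{k+1}>m)\le16\,l^2\,2^{3l/20-l/6}\le1/4
\]
for $l\ge l_0$. So the fraction of good shells is at least $1/2-\Delta_k$.

Let $j$ lie in a good shell and let $8^{k-1}<2s\le8^k$. Then $B(j,2s)$ lies in the parent, so $(j,s)$ is small. For each such $s$, the sum of $1/|B(j,s)|$ over the shell is at least $1/64$. There are at least $8^k/4$ values of $s$ and at least $\epsilon_ln/(2\cdot8^k)$ shells. The part $\Psi_k$ of $\Psi$ with $s$ in this range thus satisfies
\[
\Psi_k\ge\frac{\epsilon_ln}{512}\Big(\frac12-\Delta_k\Big).
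\]
Summing over $k$ gives $\epsilon_ln\lesssim l^{-1}\sum_{l/40\le k\le l/20}\Psi_k$ for $l\ge l_0$. Now sum over $l$. Each $\Psi_k$ receives total weight at most $\sum_{l=20k}^{40k}1/l\le2$, and the ranges of $s$ are disjoint. $\hfill\blacksquare$

\subsection{Proof of (\ref{clt})}\label{app:clt}

Constants here may depend on $T$, $M$ and $\psi$. By the definition of $R$ and causality,
\[
\mathsf B=I+\frac1n\sum_j\E_0[\Delta\tilde\mu_jX_j^\top].
\]
Thus $a=\mathsf B^\top\psi$ is bounded. For $0\le u\le1$ put
\[
\phi_j=n^{-1/2}\big(\psi\cdot(X_j+\Delta\mu_j)-(1-u)\,a\cdot X_j\big),\qquad h(u)=\prod_j\E_0e^{\mathrm i\phi_j}.
\]
The two terms in (\ref{clt}) are $h(1)$ and $e^{-|a|^2/2}h(0)$. With $h_j$ the product without its $j$th factor,
\[
h'(u)=\mathrm i\,n^{-1/2}\sum_j\E_0\big[(a\cdot X_j)e^{\mathrm i\phi_j}\big]\,h_j(u).
\]

Define $\tilde\phi_j$ with $\tilde\mu_j$ in place of $\mu_j$, and let $s_j=1+\E_0|\tilde\mu_j|^2$. Then $\sum_js_j=O(n)$ and $\E_0\tilde\phi_j^2=O(s_j/n)$. The event $\phi_j\ne\tilde\phi_j$ has prior probability at most $s_jn^{-2/3}$. Moreover,
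\[
|e^{\mathrm i\phi_j}-1-\mathrm i\tilde\phi_j|\le2\cdot\mathbf 1\{\phi_j\ne\tilde\phi_j\}+\tilde\phi_j^2/2 .
\]
Since $|\tilde\phi_j|=O(1+|X_j|)$, the event $|X_j|>\log n$ contributes less than any power of $1/n$. Therefore
\begin{align*}
\E_0\big[(a\cdot X_j)e^{\mathrm i\phi_j}\big]&=\mathrm i\,\E_0\big[(a\cdot X_j)\tilde\phi_j\big]+O(s_jn^{-2/3}\log n),\\
|h_j-h|&\le\E_0|e^{\mathrm i\phi_j}-1|=O(\sqrt{s_j}\,n^{-1/3}).
\end{align*}
Each $\E_0[(a\cdot X_j)\tilde\phi_j]$ is $O(\sqrt{s_j/n})$, and
\[
n^{-1/2}\sum_j\E_0\big[(a\cdot X_j)\tilde\phi_j\big]=\psi^\top\mathsf Ba-(1-u)|a|^2=u|a|^2 .
\]
Substituting gives $h'(u)=-u|a|^2h(u)+O(n^{-1/6}\log n)$, uniformly in $u$. Integration yields $h(1)=e^{-|a|^2/2}h(0)+o(1)$. $\hfill\blacksquare$

\begin{thebibliography}{20}
\bibitem{wkh} C. Wu, S. Kar, and G. Hug, ``Enhanced secondary frequency control via distributed peer-to-peer communication,'' arXiv:1403.1868, 2014.
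\bibitem{gather} F. D\"orfler and S. Grammatico, ``Gather-and-broadcast frequency control in power systems,'' \emph{Automatica}, vol. 79, 2017.
\bibitem{zhao} C. Zhao, E. Mallada, and F. D\"orfler, ``Distributed frequency control for stability and economic dispatch in power networks,'' in \emph{Proc. American Control Conf.}, 2015.
\bibitem{leaky} E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. D\"orfler, ``Robust decentralized secondary frequency control in power systems: Merits and trade-offs,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{zm} J. Zhang and E. Modiano, ``Joint frequency regulation and economic dispatch using limited communication,'' arXiv:1805.10516, 2018.
\bibitem{poolla} B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. D\"orfler, ``Quadratic performance analysis of secondary frequency controllers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
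\bibitem{bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{schweppe} F. C. Schweppe \emph{et al.}, ``Homeostatic utility control,'' \emph{IEEE Trans. Power App. Syst.}, vol. PAS-99, 1980.
\bibitem{liu} X. Liu and V. Dvorkin, ``Online electricity pricing from frequency measurements,'' arXiv:2604.09931, 2026.
\bibitem{wits} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{grover} P. Grover and A. Sahai, ``Implicit and explicit communication in decentralized control,'' arXiv:1010.4854, 2010.
\bibitem{park} S. Y. Park and A. Sahai, ``An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem,'' Parts I and II, arXiv:1308.5044 and arXiv:1308.5042, 2013.
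\bibitem{chen} G. Chen and D. G\"und\"uz, ``The control plant as a communication channel: Implicit communication for decentralized LQG control,'' arXiv:2605.01903, 2026.
\bibitem{elia} N. Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{sk} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{ap} B. Awerbuch and D. Peleg, ``Sparse partitions,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1990.
\bibitem{exit} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
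\bibitem{ht} D. G. Horvitz and D. J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, vol. 47, 1952.
\bibitem{tikh} A. N. Tikhomirov, ``On the convergence rate in the central limit theorem for weakly dependent random variables,'' \emph{Theory Probab. Appl.}, vol. 25, 1980.
\end{thebibliography}

\end{document}
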